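# A SHORT EXISTENCE PROOF FOR SYMMETRIC VECTOR SET-VALUED QUASI-EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Han, Gong and Huang proved that a symmetric vector set-valued quasi-equilibrium problem on compact convex subsets of normed spaces has a strong efficient solution. They assume that the constraint mappings are continuous with nonempty closed convex values, and that the objective mappings are lower semicontinuous, nonnegative on the diagonal, properly quasi-convex in one argument and natural quasi concave in another. We give a short proof that does not use the concavity. It applies the Fan–Browder fixed point theorem once, to an explicit mapping, and involves no auxiliary equilibrium problem and no passage to a limit. With natural quasi convexity in place of proper quasi-convexity, the same argument gives efficient solutions when the ordering cone admits a strictly positive continuous linear functional, and weakly efficient solutions when the objective space is nonzero. The only fixed point result taken without proof is Brouwer's theorem.

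**Key words:** *symmetric vector set-valued quasi-equilibrium problem, existence theorem, Fan–Browder fixed point theorem, gap function*

**Mathematics Subject Classification:** *49J53, 54C60, 91B50*

## 1 Introduction

Symmetric quasi-equilibrium problems go back to Noor and Oettli [10], and their vector form to Fu [5]. Farajzadeh [4] obtained weak solutions of the vector problem, and Gong [6] obtained strong solutions. Han, Gong and Huang [7] treated set-valued objectives. Their basic result [7, Theorem 3.3] gives strong efficient solutions, and its companions [7, Theorems 3.7 and 3.8] give efficient and weakly efficient solutions.

The proof in [7] has two levels. An existence theorem from [8] first solves an auxiliary equilibrium problem at every point. The auxiliary solution sets are then shown to be closed, convex and upper semicontinuous in the parameter, so that the Kakutani–Fan–Glicksberg theorem applies. Their convexity comes from a concavity assumption. The companion theorems repeat the construction after scalarization.

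Another route is through abstract economies. If a point that violates the equilibrium condition is regarded as a preferred action, the problem becomes a two-agent economy of the kind considered by Shafer and Sonnenschein [11]. Their finite-dimensional proof maximizes an artificial utility, takes convex hulls of the sets of maximizers and applies Kakutani's theorem. Yannelis and Prabhakar [14] combined a selection theorem with a fixed point theorem, for constraints with open lower sections. Tan and Yuan [12] removed that restriction in infinite dimensions. Following Tulcea [13], they approximate the economy, apply an equilibrium theorem for qualitative games and pass to the limit. Theorem 3.1 below is in substance a two-agent case of this theory, and we claim no novelty for its statement. Quoting that theory, however, would only move the work elsewhere.

Our purpose is to give a direct proof. We measure the failure of a point to be a solution by the largest of four distances, and let $\varepsilon$ be the minimum of this gap function. If $\varepsilon>0$, one explicit mapping satisfies the hypotheses of the Fan–Browder theorem [1, 3], and its fixed point has gap less than $\varepsilon$.

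Two ingredients are borrowed. The first is the enlargement of a constraint by a ball, which belongs to the approximation method [9, 12, 13]. Castellani and Giuli [2] use the resulting open lower sections, together with Browder's theorem, in their study of approximate quasi-equilibria. The second is to define a mapping by cases, according to whether a feasible preferred action exists, as in [9, 14]. Our step is to enlarge the *set where no such action exists* as well, by the same radius, and to take the minimal gap as that radius. The first choice permits a direct use of the Fan–Browder theorem on the product set, and the second removes the limit. We do not know an earlier proof arranged in this way.

Section 2 fixes the notation and proves two standard lemmas. Section 3 contains the argument and derives the three existence theorems of [7] from it. Section 4 treats two single-valued problems.

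## 2 Preliminaries

Let $X$, $Y$ and $Z$ be real normed spaces, and let $C\subseteq Z$ be a closed convex pointed cone. Fix nonempty compact convex sets $E\subseteq X$ and $D\subseteq Y$. We put $K=E\times D$, give $X\times Y$ the sum norm, and write points of $K$ as $p=(x,y)$. The data are set-valued mappings

$$S:K\to 2^E,\quad H:K\to 2^D,\quad F:K\times E\times E\to 2^Z,\quad G:K\times D\times D\to 2^Z.$$

For $O\subseteq Z$, let $\operatorname{Sol}(O)$ be the set of all $p=(x,y)\in K$ such that

$$\begin{cases} x\in S(p), & F(p,v,x)\cap O=\emptyset,\quad \forall v\in S(p),\\ y\in H(p), & G(p,w,y)\cap O=\emptyset,\quad \forall w\in H(p).\end{cases}$$

The sets of strong efficient, efficient and weakly efficient solutions in [7] are, respectively,

$$S(F,G)=\operatorname{Sol}(Z\setminus C),\quad E(F,G)=\operatorname{Sol}(-C\setminus\{0\}),\quad W(F,G)=\operatorname{Sol}(-\operatorname{int}C).$$

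We write $C^{\#}$ for the set of continuous linear functionals on $Z$ that are positive on $C\setminus\{0\}$.

The distance from a point $p$ to a set $M$ is denoted by $d(p,M)$, with the convention $d(p,\emptyset)=1$. For every closed $M$, the function $d(\cdot,M)$ is thus continuous and vanishes exactly on $M$.

A set-valued mapping $\Phi$ is *lower semicontinuous* (l.s.c.) if $\{p:\Phi(p)\cap V\ne\emptyset\}$ is open for every open $V$. It is *upper semicontinuous* (u.s.c.) if $\{p:\Phi(p)\subseteq V\}$ is open for every open $V$, and *continuous* if it is both.

**Definition 2.1** (see [7]). Let $\Phi$ map a convex set into $2^Z$. Each condition below is required for all $v_1,v_2$ in that set and all $t\in[0,1]$, where $v=tv_1+(1-t)v_2$. The mapping $\Phi$ is

(i) *properly quasi-$C$-convex* if $\Phi(v_i)\subseteq\Phi(v)+C$ for $i=1$ or $i=2$;

(ii) *natural quasi $C$-convex* if $\lambda\Phi(v_1)+(1-\lambda)\Phi(v_2)\subseteq\Phi(v)+C$ for some $\lambda\in[0,1]$;

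(iii) *$C$-convex* if the inclusion in (ii) holds with $\lambda=t$;

(iv) *natural quasi $C$-concave* if $\Phi(v)\subseteq\lambda\Phi(v_1)+(1-\lambda)\Phi(v_2)+C$ for some $\lambda\in[0,1]$.

The next two lemmas are classical. We include their proofs for completeness.

**Lemma 2.2.** *If $S:K\to2^E$ is continuous with nonempty closed values, then $(p,v)\mapsto d(v,S(p))$ is continuous on $K\times E$.*

*Proof.* Fix $v$ and $r\ge0$. We have $d(v,S(p))<r$ exactly when $S(p)$ meets the open ball of radius $r$ about $v$. Since $S(p)$ is compact, $d(v,S(p))>r$ exactly when $S(p)$ lies outside the closed ball. Both conditions are open in $p$. So the function is continuous in $p$, and it is $1$-Lipschitz in $v$. □

**Lemma 2.3** (Fan–Browder [1, 3]). *Let $T:K\to2^K$ have nonempty convex values, and let the lower section $\{p\in K:q\in T(p)\}$ be open in $K$ for every $q\in K$. Then $p\in T(p)$ for some $p\in K$.*

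*Proof.* Finitely many lower sections $U_j=\{p:q_j\in T(p)\}$ cover $K$. The continuous map

$$h(p)=\frac{\sum_j d(p,K\setminus U_j)\,q_j}{\sum_j d(p,K\setminus U_j)}$$

satisfies $h(p)\in T(p)$, because only points $q_j\in T(p)$ receive positive weight. It maps the convex hull of the $q_j$ into itself, so it has a fixed point by Brouwer's theorem. □

## 3 Existence Theorems

All three kinds of solution come from the following statement.

**Theorem 3.1.** *Let $O\subseteq Z$ be open. Suppose that*

(i) *$S$ and $H$ are continuous, with nonempty closed convex values;*

(ii) *$F$ and $G$ are l.s.c.;*

(iii) *for every $p=(x,y)\in K$, the possibly empty sets*

$$P(p)=\{v\in E:F(p,v,x)\cap O\neq\emptyset\},\qquad Q(p)=\{w\in D:G(p,w,y)\cap O\neq\emptyset\}$$

*are convex, and $x\notin P(p)$, $y\notin Q(p)$.*

*Then $\operatorname{Sol}(O)\ne\emptyset$.*

*Proof.* By (ii), the graphs of $P$ and $Q$ are open in $K\times E$ and $K\times D$. It follows that

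$$M=\{p\in K:S(p)\cap P(p)=\emptyset\},\qquad N=\{p\in K:H(p)\cap Q(p)=\emptyset\}$$

are closed. Indeed, if $v\in S(p)\cap P(p)$, then some neighborhood $V$ of $v$ in $E$ lies in $P(p')$ for all $p'$ near $p$, and $V$ meets $S(p')$ for all $p'$ near $p$ because $S$ is l.s.c. The same reasoning applies to $N$.

By Lemma 2.2, the function

$$\gamma(p)=\max\{d(x,S(p)),\ d(p,M),\ d(y,H(p)),\ d(p,N)\}$$

is continuous on $K$. Its zero set is $\operatorname{Sol}(O)$. Let $\varepsilon=\min_K\gamma$, and suppose that $\varepsilon>0$. Define

$$\begin{aligned} A(p)&=\{v\in E:\ d(v,S(p))<\varepsilon\ \text{ and }\ [\,v\in P(p)\ \text{ or }\ d(p,M)<\varepsilon\,]\},\\ B(p)&=\{w\in D:\ d(w,H(p))<\varepsilon\ \text{ and }\ [\,w\in Q(p)\ \text{ or }\ d(p,N)<\varepsilon\,]\}.\end{aligned}\tag{3.1}$$

The mapping $A$ has three properties.

- $A(p)$ is nonempty. It contains $S(p)$ if $p\in M$, and it contains the nonempty set $S(p)\cap P(p)$ if $p\notin M$.
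- $A(p)$ is convex. It is either the convex set $\{v\in E:d(v,S(p))<\varepsilon\}$ or the intersection of that set with $P(p)$.
- $A$ has open lower sections. For fixed $v$, each of the three conditions in (3.1) is open in $p$.

The same holds for $B$, so Lemma 2.3 gives a point $p=(x,y)\in A(p)\times B(p)$. Since $x\notin P(p)$ and $y\notin Q(p)$, (3.1) says that all four distances in $\gamma(p)$ are less than $\varepsilon$. This contradicts the definition of $\varepsilon$. Hence $\varepsilon=0$, and every minimizer of $\gamma$ lies in $\operatorname{Sol}(O)$. □

The main theorem of [7] now follows by checking (iii).

**Theorem 3.2.** *Suppose that conditions* (i) *and* (ii) *of Theorem 3.1 hold, and that for every $p=(x,y)\in K$,*

$$F(p,x,x)\subseteq C,\qquad G(p,y,y)\subseteq C,\tag{3.2}$$

*and $F(p,\cdot,x)$ and $G(p,\cdot,y)$ are properly quasi-$C$-convex. Then $S(F,G)\neq\emptyset$.*

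*Proof.* Take $O=Z\setminus C$. By (3.2), $x\notin P(p)$. Let $v$ lie on the segment joining $v_1,v_2\in P(p)$. If $v\notin P(p)$, then for $i=1$ or $i=2$ we have

$$F(p,v_i,x)\subseteq F(p,v,x)+C\subseteq C,$$

contrary to $v_i\in P(p)$. Thus $P(p)$ is convex. The same applies to $Q$, and Theorem 3.1 gives the conclusion. □

**Theorem 3.3.** *Suppose that conditions* (i) *and* (ii) *of Theorem 3.1 hold, and that for every $p=(x,y)\in K$, (3.2) holds and $F(p,\cdot,x)$ and $G(p,\cdot,y)$ are natural quasi $C$-convex.*

(a) *If $C^{\#}\ne\emptyset$, then $E(F,G)\neq\emptyset$.*

(b) *If $Z\neq\{0\}$, then $W(F,G)\neq\emptyset$.*

*Proof.* For (a), choose $\ell\in C^{\#}$ and put $O=\{a\in Z:\ell(a)<0\}$. This set contains $-C\setminus\{0\}$, so $\operatorname{Sol}(O)\subseteq E(F,G)$. For (b), put $O=-\operatorname{int}C$. In both cases $O$ is open and convex, $O-C\subseteq O$, and $O\cap C=\emptyset$. In case (b) the last equality holds because $C$ is pointed and $0\notin\operatorname{int}C$.

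By (3.2), $x\notin P(p)$. Let $v$ lie on the segment joining $v_1,v_2\in P(p)$, and choose $a_i\in F(p,v_i,x)\cap O$. There are $\lambda\in[0,1]$, $a\in F(p,v,x)$ and $c\in C$ with

$$\lambda a_1+(1-\lambda)a_2=a+c.$$

Then $a\in O-C\subseteq O$, so $v\in P(p)$. Thus $P(p)$ is convex. The same applies to $Q$, and Theorem 3.1 gives the conclusion. □

**Remark 3.4.** Theorem 3.2 contains [7, Theorem 3.3]. That theorem requires $F(p,u,u)\subseteq C$ and proper quasi-$C$-convexity of $F(p,\cdot,u)$ for all $u\in E$, whereas we use only $u=x$. It also requires $F(p,v,\cdot)$ to be natural quasi $C$-concave, which we do not use. The same comparison holds for $G$.

In the same way, Theorem 3.3 contains [7, Theorems 3.7 and 3.8], and it weakens their $C$-convexity to natural quasi $C$-convexity. The condition $Z\ne\{0\}$ is tacit in [7, Theorem 3.8], which fails for $Z=\{0\}$ and $F=G\equiv\{0\}$.

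**Remark 3.5.** Theorem 3.2 rests on Brouwer's theorem, Lemmas 2.2 and 2.3, and the two proofs leading to it. Compared with [7], this removes the auxiliary existence theorem, the analysis of its solution mapping and the Kakutani–Fan–Glicksberg theorem. Compared with the approximation method of [12], it removes the equilibrium theorem for qualitative games and the limit over approximating problems.

The next example shows that the construction in [7] can fail under our hypotheses.

**Example 3.6.** Let $X=Y=Z=\mathbb R$, $C=\mathbb R_+$, $E=D=[-1,1]$ and $S=H\equiv[-1,1]$. Put

$$F(p,v,u)=G(p,v,u)=\{u(u-v)\}.$$

The function $u(u-v)$ is continuous, affine in $v$ and zero at $v=u$, so Theorem 3.2 applies. The auxiliary solution set used in [7] is

$$\{u\in[-1,1]:u(u-v)\ge0\ \text{ for all } v\in[-1,1]\}=\{-1,0,1\},$$

which is not convex. Here $S(F,G)=\{-1,0,1\}^2$.

## 4 Applications

In this section $S$ and $H$ satisfy condition (i) of Theorem 3.1, and $f,g:K\to Z$ are continuous. Definition 2.1 is applied to single-valued mappings by identifying a point with a singleton.

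### 4.1 Symmetric mixed vector quasi-equilibrium problems

Let $T_1$ and $T_2$ be mappings from $K$ into the spaces of bounded linear operators $L(X,Z)$ and $L(Y,Z)$, continuous in the operator norm. The mixed problem of [7] corresponds to

$$\begin{aligned}F(p,v,u)&=\{T_1(p)(v-u)+f(v,y)-f(u,y)\},\\ G(p,w,u)&=\{T_2(p)(w-u)+g(x,w)-g(x,u)\}.\end{aligned}\tag{4.1}$$

These mappings are l.s.c. and satisfy (3.2).

**Theorem 4.1** ([7, Theorems 4.1 and 4.2]). *Let $f(\cdot,y)$ and $g(x,\cdot)$ be $C$-convex for all $(x,y)\in K$. The problem given by (4.1) has an efficient solution if $C^{\#}\neq\emptyset$, and a weakly efficient solution if $Z\ne\{0\}$.*

*Proof.* Adding an affine mapping preserves $C$-convexity, so Theorem 3.3 applies. □

### 4.2 Symmetric vector quasi-equilibrium problems

Now let $T_1=0$ and $T_2=0$ in (4.1).

**Theorem 4.2** ([4, 6, 7]). (a) *If $f(\cdot,y)$ and $g(x,\cdot)$ are properly quasi-$C$-convex for all $(x,y)\in K$, then the problem has a strong efficient solution.*

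(b) *If they are natural quasi $C$-convex for all $(x,y)\in K$, then the problem has an efficient solution when $C^{\#}\neq\emptyset$, and a weakly efficient solution when $Z\neq\{0\}$.*

*Proof.* Adding a constant preserves both convexity properties, so Theorems 3.2 and 3.3 apply. □

In [7], part (b) needs a further fixed point argument [7, Lemma 4.6]. Here it is a special case of Theorem 3.3.
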